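# Learning Treatment Regimes from Correct Bounds: The Price of Truncating the Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Confounded records often fail to identify the effects of a dynamic treatment regime, but they confine these effects to intervals, called causal bounds. A natural way to give such bounds to posterior sampling is to reject every sample that violates them. Zhang & Bareinboim (2020) state that this step preserves $\tilde O(\sqrt T)$ Bayesian regret over $T$ experiments. We ask whether correct bounds can hurt a learner whose prior is also correct, and by how much. With one binary treatment and one binary covariate, they can make the regret linear. For uniform Dirichlet priors we find the exact exponent. Every causal diagram has a *switching dimension* $d$, and when $d\ge3$ the worst Bayesian regret under valid bounds is $\tilde\Theta(T^{1-2/d})$. The square-root rate is therefore guaranteed exactly when $d\le4$. Finally, we show that widening the bounds at random, once, restores that rate for every prior and every form of confounding.

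## 1. Introduction

A physician planning a sequence of treatments usually has two sources of evidence. Experiments are unbiased but expensive, and past records are plentiful but confounded. The records may not identify the value of a dynamic treatment regime (DTR, Murphy 2003), yet they bound it (Manski, 1990). A line of work uses such bounds to speed up online learning (Zhang & Bareinboim, 2017; 2019; 2020).

An optimistic algorithm can safely intersect its confidence set with the bounds, since the truth remains in the intersection. For posterior sampling, Zhang & Bareinboim (2020), hereafter ZB, redraw from the posterior until the sample satisfies the bounds. We call this algorithm `PS-DTR+`. Their Thm. 7 states that, with a correct prior, it has a regret guarantee at least as good as that of the original `PS-DTR`.

Earlier work suggests caution. Conditioning on a reported set agrees with Bayes' rule only under *coarsening at random* (Heitjan & Rubin, 1991; Grünwald & Halpern, 2003). Posterior sampling is also sensitive to a wrong prior (Liu & Li, 2016; Hamidi & Bayati, 2020).

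The closest results concern semi-bandits with decisions of $d$ items. Building on an example of Wang & Chen (2018), Zhang & Combes (2021) prove that posterior sampling has worst-case regret $\Omega(T^{1-1/d})$, using parameters at a corner of the prior's support. The upper bounds of Wang & Chen (2018) and Perrault et al. (2020) contain much larger powers of the inverse gap and do not match this rate.

Those failures need a wrong prior or an exceptional parameter. In our setting the prior is right, the bounds are true, and regret is averaged over the prior. Confounding can nevertheless place a *typical* parameter at a corner of its own bounds.

This paper makes three contributions. (1) We show that `PS-DTR+` can have linear Bayesian regret (Thm. 1). Thus Thm. 7 of ZB fails when the bounds are computed from the environment's observational distribution. (2) We determine the regret exponent under uniform Dirichlet priors (Thms. 2–4). The analysis also matches the lower bound of Zhang & Combes up to logarithms. (3) We give a repair that requires no model of the confounding (Thm. 5). Proofs are in Appendices A–C.

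### 1.1. Preliminaries

Treatments $\boldsymbol X$ and covariates $S_1,\dots,S_m$ have finite domains, each with at least two values. Write $q_k=|\mathcal D_{S_k}|$. The variables are realized in a topological order of a causal diagram $\mathcal G$. A *history* assigns values to all variables preceding some treatment, and a *policy* chooses a treatment at each history. We identify policies that permit the same trajectories, and write $\Pi$ for the resulting finite set. As in ZB, the mean outcome $r(\boldsymbol x,\boldsymbol s)=E_{\boldsymbol x}[Y|\boldsymbol s]\in[0,1]$ is known.

By Corol. 1 of ZB, every structural causal model (SCM) $M^*$ with diagram $\mathcal G$ satisfies
$$P_{\boldsymbol x}(\boldsymbol s)=\prod_k P_{\bar{\boldsymbol x}_k}(s_k\mid\bar{\boldsymbol s}_k\setminus\{s_k\}).$$
Here $\bar{\boldsymbol S}_k$ is the c-component of $S_k$ in the subgraph on $S_1,\dots,S_k$, and $\bar{\boldsymbol X}_k$ is its set of outside parents.

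The $k$th factor is a table with $D_k=|\mathcal D_{\bar{\boldsymbol S}_k\cup\bar{\boldsymbol X}_k}|$ entries. Each *row* $\rho$ of this table is a distribution $\theta_\rho$ on $\mathcal D_{S_k}$, with $d_\rho=q_k-1$ free parameters. There are $N$ rows in total, and an episode uses one row of each table.

Any array $\theta=(\theta_\rho)$ defines a sequential environment, in which policy $\sigma$ has expected outcome $V(\sigma,\theta)$. The true array is $\theta^*$. It has law $\phi$, and **the learner always uses $\phi$ as its prior**. If $\sigma^t$ is the policy played in episode $t$, the gaps and the Bayesian regret are
$$\Delta_\sigma=\max_\pi V(\pi,\theta^*)-V(\sigma,\theta^*),\qquad R(T)=E\sum_{t\le T}\Delta_{\sigma^t}.$$

*Valid bounds* are intervals $[a_i,b_i]\subseteq[0,1]$, one per table entry, that are determined by the environment and contain the true entries. The C-component bounds (ZB, Thm. 5) are an example. Valid bounds restrict each row to a convex set $K_\rho\ni\theta^*_\rho$.

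In episode $t$, `PS-DTR+` draws $\theta^t$ from the posterior conditioned on $K=\prod_\rho K_\rho$. It plays a maximizer of $V(\cdot,\theta^t)$, with ties broken by a fixed rule.

ZB count as covariates only variables that some treatment observes. To put our examples in that form, append a last treatment that observes everything and that $r$ ignores, and make $Y$ a child of every variable. Their `Reduce` procedure then removes nothing, and no row, bound or regret changes.

## 2. Correct Bounds Can Stop Learning

The *bow diagram* has edges $X\to S$ and $X\leftrightarrow S$. Its C-component bounds are the sharp bounds of Manski (1990):
$$P(x,s)\le P_x(s)\le P(x,s)+1-P(x).\tag{1}$$

**Theorem 1.** *Consider the bow diagram with binary variables and $r(x,s)=s$. There is a distribution over SCMs for which `PS-DTR+`, given the correct prior and the bounds (1), has $R(T)=T/10$ for every $T$.*

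Without the bounds, the same learner has regret $O(\sqrt{T\log T})$ (ZB, Thm. 4).

The proof of Thm. 7 in ZB asserts that $\theta^t$ and $\theta^*$ have the same law given the data and the bounds. This is true if $K$ is fixed in advance and valid for almost every model, but then no sample is ever rejected. When $K$ is computed from $M^*$, learning $K$ conveys more than the event $\theta^*\in K$. In Thm. 1, for instance, the truth is always the upper corner of $K$. The prior $\phi$ does not record this, because it says nothing about how past treatments were assigned.

## 3. Regret Under Dirichlet Priors

The prior in Thm. 1 correlates the rows. ZB suggest independent uninformative Dirichlet priors in practice, so in this section each row is independently uniform on its simplex. If $K_\rho$ has lower dimension, conditioning starts from the uniform measure on $K_\rho$. In particular, an identified row is plugged in.

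Every array comes from an SCM when the covariates are mutually unconfounded or the diagram is complete. For other diagrams, we take the environment to be the sequential one that the array defines.

### 3.1. The Switching Dimension

Let $\mathrm{Rows}(\sigma)$ be the set of rows used on trajectories that $\sigma$ permits. We call $\sigma'$ a *switch* of $\sigma$ at a history $h$ if $\sigma$ permits $h$, the two policies differ at $h$, and they agree at every history that does not extend $h$.

**Definition 1** (Switching Dimension)**.** The switching dimension of a diagram, with its ordering and domains, is
$$d=\max\Big\{\sum_{\rho\in\mathrm{Rows}(\sigma')\setminus\mathrm{Rows}(\sigma)}d_\rho\;:\;\sigma\in\Pi,\ \sigma'\text{ a switch of }\sigma\Big\}.$$

Thus $d$ counts the parameters that are needed to evaluate one change of course and that the current policy never tests.

For example, the bow has $d=|\mathcal D_S|-1$. Now take $n$ stages $X_1,S_1,\dots,X_n,S_n$, with binary treatments and $q$-valued covariates. If the covariates are mutually unconfounded and $S_k$ has parents $S_{k-1}$ and $X_k$, then $d=(q-1)(1+(n-1)q)$. In the *complete* diagram, which has all forward and all bidirected edges, $d=q^n-1$.

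**Theorem 2.** *Fix a diagram with switching dimension $d$, and let $\phi$ be uniform.*

*(a) For every $r$ there is a constant $C$ such that, for all valid bounds and all $T\ge3$,*
$$R(T)\le C\,T^{1-2/\max\{d,3\}}\log^C T.$$

*(b) If $d\ge3$, there are an outcome function and valid bounds, both independent of $T$, for which $R(T)=\Omega(T^{1-2/d})$.*

The exponent has a short explanation. Suppose a switch improves the outcome by $\Delta$, and the truth is at the most favorable corner of the bounds on the untested rows. A sample recommends the switch only if all $d$ parameters land within $O(\Delta)$ of that corner, which takes about $\Delta^{-d}$ episodes. Improvements of order $T^{-1/d}$ are therefore missed, and they occur with prior probability of the same order.

Part (a) says that nothing worse can happen, however the policies share rows. It rests on a bound for each fixed environment. Let $u_\rho(\sigma)$ be the probability under $\theta^*$ that $\sigma$ uses row $\rho$, and put
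$$u=\min\{u_\rho(\sigma):\sigma\in\Pi,\ \rho\in\mathrm{Rows}(\sigma)\}.$$

**Theorem 3.** *Fix $\theta^*$ with $u>0$, any valid bounds, and a policy $\sigma$ with $\Delta_\sigma>0$. In $T\ge3$ episodes, `PS-DTR+` with the uniform prior plays $\sigma$ at most*
$$C\log^C T\,\Big(\Delta_\sigma^{-\max\{d,2\}}+\frac1{u\Delta_\sigma^2}\Big)$$
*times in expectation. The constant $C$ depends only on the diagram, its ordering and its domains.*

The proof also applies to semi-bandits, where it shows that the lower bound of Zhang & Combes (2021) has the right exponent.

**Corollary 1.** *Fix a combinatorial semi-bandit with independent Bernoulli items, rewards in $[0,1]$, and decisions of at most $d\ge2$ items. Thompson sampling with uniform priors has worst-case regret $\tilde O(T^{1-1/d})$.*

### 3.2. C-component Bounds

Thm. 2(b) uses valid bounds of our choosing. The same failure occurs with the bounds that ZB compute from observational data.

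**Theorem 4.** *Consider the complete $n$-stage diagram, and suppose $d'=(q-1)q^{n-1}\ge3$. There are an outcome function and a distribution over SCMs, inducing the uniform prior, for which `PS-DTR+` with the C-component bounds has $R(T)=\Omega(T^{1-2/d'})$.*

The physician in this construction withholds the last treatment only from some of the patients who would have responded best to it. For $n=1$ we have $d'=d$, so the exponent is exact: on the bow, Manski's bounds are guaranteed to preserve $\tilde O(\sqrt T)$ regret if and only if $S$ has at most five values. With binary variables throughout, four stages already give $\Omega(T^{3/4})$.

## 4. Learning with Widened Bounds

The harm comes from the position of the truth inside its bounds. Alg. 1 hides this position with noise, using a likelihood-ratio comparison familiar from differential privacy (Dwork et al., 2006).

> **Algorithm 1** `Widened PS-DTR`
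>
> 1. **Input:** prior $\phi$, valid bounds $[a_i,b_i]$, and margins $\lambda_1,\dots,\lambda_m$ fixed before the bounds are seen.
> 2. For each entry $i$ of each table $k$, draw independent standard exponential variables $E_i,E_i'$. Set $[a_i',b_i']=[a_i-\lambda_kE_i,\ b_i+\lambda_kE_i']$.
> 3. Run `PS-DTR+` with the intervals $[a_i',b_i']$.

We allow $\lambda_k=0$ only for a table whose intervals are almost surely points. The learner then conditions on its values. With the convention $0/0=0$, define
$$\Gamma=\sum_k\ \sum_{i\in\text{table }k}\frac{b_i-a_i}{\lambda_k}.$$

**Theorem 5.** *There is an absolute constant $C$ such that, for every diagram, every prior and all valid bounds, Alg. 1 satisfies*
$$E\Big[e^{-\Gamma}\sum_{t\le T}\Delta_{\sigma^t}\Big]\le\sum_k\min\Big\{2q_k\lambda_k\log(eD_k)\,T,\ \ C\sqrt{D_kT\log(D_kT)}\Big\}.\tag{2}$$

Any fixed positive margins make $\Gamma$ bounded. Arbitrarily small widening therefore restores the rate $O(\sqrt{T\log T})$, even for the prior of Thm. 1. Larger margins control the constant.

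**Corollary 2.** *Suppose that, almost surely, the widths in each row of table $k$ sum to at most a known number $w_k$. With $\lambda_k=Nw_k$, the regret $R(T)$ of Alg. 1 is at most $e$ times the right side of (2).*

This guarantee has the form claimed in Thm. 7 of ZB. Identified tables cost nothing, and no table contributes more than the order of its usual regret bound. The price is an extra factor $O(q_kN\log(eD_k))$ in the linear term.

## 5. Conclusion

Discarding only false hypotheses can make posterior sampling worse, even under a correct prior. With uniform Dirichlet priors the switching dimension determines the loss, and with general priors learning can stop altogether. Random widening restores the square-root rate.

Our constants in Section 3 can be large, and we have not optimized them. Two questions remain open: the exact exponent for C-component bounds beyond one stage, and whether the factor $N$ in Corol. 2 is necessary.

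## Appendix A. Proofs of Results in Section 2

### Proof of Theorem 1

Write $\theta_x=P_x(S=1)$. Let $\phi$ put mass $1/2$ on the point $(\theta_0,\theta_1)=(0.6,0.5)$, and spread the rest uniformly over the segment
$$\{(z,\,1.5-z):0.6\le z\le0.7\}.$$

Given $\theta$, take independent exogenous variables: a fair bit $U$, and bits $U_x\sim\mathrm{Bernoulli}(2\theta_x-1)$ for $x=0,1$. Set $X\leftarrow U$. Set $S\leftarrow U_X$ if $X=U$, and $S\leftarrow1$ otherwise. Then
$$P_x(S=1)=\theta_x,\qquad P(x)=\tfrac12,\qquad P(x,S=1)=\theta_x-\tfrac12.$$
So (1) gives
$$K=[\theta_0^*-\tfrac12,\theta_0^*]\times[\theta_1^*-\tfrac12,\theta_1^*].$$

This box always contains $(0.6,0.5)$. Since the segment has negative slope, the box meets it in at most one point, which has prior mass zero. Every posterior is equivalent to $\phi$. Hence the rejection loop ends almost surely, returns $(0.6,0.5)$, and plays $X=0$.

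This choice is optimal at the atom. On the segment its gap is $1.5-2z$, with mean $0.2$. Thus $R(T)=T/10$. ∎

The null set is inessential. Replace the segment by $M$ equally spaced, equally likely points, placed symmetrically. One observation multiplies the odds of the truth against the atom by at most $2$. Therefore $R(T)\ge(1-2^T/M)\,T/10$.

## Appendix B. Proofs of Results in Section 3

Write $L=\log T$. We may assume $L\ge4$ and $T\ge8N$. Constants depend only on the diagram, ordering and domains, unless stated otherwise.

We use two facts about values. First, $V(\pi,\theta)$ is affine in each row, because no trajectory uses a row twice. Second, coupling two trajectories until they first disagree gives
$$|V(\pi,\theta)-V(\pi,\theta^*)|\le\sum_\rho u_\rho(\pi)\|\theta_\rho-\theta^*_\rho\|_1.\tag{3}$$

### Proof of Theorem 3

Fix $\theta^*$ and $K$. Give each row an independent stream of i.i.d. draws from $\theta^*_\rho$, of which one is revealed whenever the row is used. Let $\hat\theta_{\rho,i}$ be the empirical law of its first $i$ draws. Define
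$$\Lambda_{\rho,i}=\exp\big(i\,\mathrm{KL}(\hat\theta_{\rho,i}\|\theta^*_\rho)\big),\qquad\Lambda_{\rho,0}=1,\qquad\Lambda^*=\prod_\rho\max_{i\le T}\Lambda_{\rho,i}.$$
Thus $\Lambda_{\rho,i}$ is the maximum likelihood divided by the likelihood of the truth.

**Lemma 1.** $E\min\{\Lambda^*,T\}\le CL^C$.

*Proof.* Thm. I.3 of Agrawal (2020) states that $E\Lambda_{\rho,i}^\beta\le(1-\beta)^{-d_\rho}$ for $0\le\beta<1$. Take $\beta=1-1/L$ and $\alpha=\beta/(1+1/L)$.

The empirical laws form a reverse martingale. By convexity, $\exp(\beta i_0\mathrm{KL}(\hat\theta_{\rho,i}\|\theta_\rho^*))$, for $i\ge i_0$, is a reverse submartingale. Doob's inequality gives
$$P\Big(\max_{i_0\le i\le(1+1/L)i_0}\Lambda_{\rho,i}^\alpha\ge y\Big)\le L^{d_\rho}/y.$$
At most $3L^2$ such blocks cover $\{1,\dots,T\}$. Taking a union bound and integrating the tail,
$$E\max_{i\le T}\Lambda_{\rho,i}^{\alpha\beta}\le1+3L^{d_\rho+3}.$$
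The streams are independent and $\alpha\beta\ge1-3/L$. The lemma follows from $\min\{z,T\}\le e^3z^{1-3/L}$. ∎

At the start of episode $t$, let $n_\rho$ be the number of past uses of row $\rho$, and let $j_\pi$ be one plus the number of past plays of $\pi$. Put $\Lambda_t=\prod_\rho\Lambda_{\rho,n_\rho}\le\Lambda^*$. Let $G_t$ be the event, determined by the past, that
$$\Lambda_t\le T\quad\text{and}\quad n_\rho\ge\tfrac12(j_\pi-1)u_\rho(\pi)-L\quad\text{for all }\rho,\pi.\tag{4}$$

A Bernoulli variable $I$ with mean $p$ satisfies $Ee^{p/2-I}\le1$. Hence $\exp(\frac12\sum_{\tau<t}u_\rho(\sigma^\tau)-n_\rho)$ is a supermartingale. By Markov's inequality, the second condition in (4) fails with probability at most $N/T$. Together with Lem. 1, this yields
$$\sum_{t\le T}P(G_t^c)\le CL^C.\tag{5}$$

Given the past, the sampled rows are independent. Let $\mu_\rho$ be the law of the sampled row $\rho$. For $0<\delta\le1$, write
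$$p^\delta=\theta^*_\rho+\delta(p-\theta^*_\rho)$$
for contraction toward the truth. We use the same notation for sets and for groups of rows. Contraction maps $K_\rho$ into itself, even when the truth is a corner.

**Lemma 2.** *(i) For measurable $A\subseteq K_\rho$, we have $\mu_\rho(A^\delta)\ge\delta^{d_\rho}\mu_\rho(A)/\Lambda_{\rho,n_\rho}$.*

*(ii) There is a constant $C_0$ such that, on $G_t$, the set*
$$B_\rho=\{p\in K_\rho:n_\rho\|p-\theta^*_\rho\|_1^2\le C_0L\}$$
*satisfies $\mu_\rho(B_\rho)\ge1-4/T$.*

*Proof.* The density of $\mu_\rho$ on $K_\rho$ is proportional to the likelihood $\ell$, which is log-concave. Therefore
$$\ell(p^\delta)\ge\ell(\theta^*_\rho)^{1-\delta}\ell(p)^\delta\ge\ell(p)/\Lambda_{\rho,n_\rho}.$$
Contraction multiplies volume by at least $\delta^{d_\rho}$. This proves (i).

For (ii) we may assume $n_\rho>0$. Pinsker's inequality and (4) give $n_\rho\|\hat\theta_{\rho,n_\rho}-\theta^*_\rho\|_1^2\le2L$. If $C_0$ is large, the triangle inequality and Pinsker's inequality then give
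$$n_\rho\mathrm{KL}(\hat\theta_{\rho,n_\rho}\|p)\ge(d_\rho+2)L\qquad\text{for }p\in K_\rho\setminus B_\rho.$$
For such $p$ we have $\ell(p)\le T^{-d_\rho-1}\ell(\theta^*_\rho)$.

On the other hand, take $\delta=1/T$. Every point of $K_\rho^\delta$ is entrywise at least $(1-1/T)\theta^*_\rho$, so its likelihood is at least $\ell(\theta^*_\rho)/4$. This set has at least a fraction $T^{-d_\rho}$ of the volume of $K_\rho$. Comparing the integrals of $\ell$ over the two sets proves (ii). ∎

Let $B=\prod_\rho B_\rho$. For a set $Z$ of rows, we write an array as $(p,\xi)$, where $p$ holds the rows in $Z$ and $\xi$ holds the rest.

**Lemma 3.** *There is $A=CL$ such that, on $G_t$, for all $Z$, all $(p,\xi)\in B$, all $\pi$ and all $\delta\in(0,1]$,*
$$|V(\pi,(p^\delta,\xi))-V(\pi,(\theta^*_Z,\xi))|\le\delta A/\sqrt{j_\pi}.$$

*Proof.* Consider one term of (3), for $\theta\in B$.

- If $(j_\pi-1)u_\rho(\pi)\ge4L$, then (4) gives $n_\rho\ge j_\pi u_\rho(\pi)/8$. The term is at most $\sqrt{8C_0L/j_\pi}$.
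- Otherwise, the term is at most $2u_\rho(\pi)\le2(4L+1)/j_\pi$.

Hence $V(\pi,\cdot)$ varies by at most $CL/\sqrt{j_\pi}$ on $B$.

Now set each row in $Z$ independently to $p_\rho$ with probability $\delta$, and to $\theta^*_\rho$ otherwise, keeping $\xi$ fixed. Since $V$ is affine in each row, the expected value is $V(\pi,(p^\delta,\xi))$. The random array always lies in $B$, and it differs from $(\theta^*_Z,\xi)$ with probability at most $N\delta$. ∎

We now prove the theorem by charging plays of $\sigma$ to exploration, in the spirit of Agrawal & Goyal (2013) and Wang & Chen (2018). The sharp exponent comes from the choice of a comparison policy in Step 2.

**Step 1: a profitable switch.** Consider the minimal histories, permitted by both, at which $\sigma$ and an optimal policy differ. For each of them, switch $\sigma$ to the optimal policy from that history on. The gains of these switches sum to $\Delta_\sigma$. So one switch $\sigma'$ gains at least $g=c\Delta_\sigma$, where $1/c$ is the number of histories.

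Let $Z=\mathrm{Rows}(\sigma')\setminus\mathrm{Rows}(\sigma)$. Then $\sum_{\rho\in Z}d_\rho\le D:=\max\{d,2\}$.

Call episode $t$ *late* if $G_t$ holds and $\sigma$ has already been played at least $j_0=\lceil C_1L/(ug^2)\rceil$ times. Choose $C_1$ large. By (4), in a late episode every $B_\rho$ with $\rho\in\mathrm{Rows}(\sigma)$ lies within $\ell_1$-distance $g/(4N)$ of $\theta^*_\rho$.

Condition on the past of a late episode and on the sampled rows $\xi$ outside $Z$, and suppose $\xi\in B_{Z^c}$. Put
$$W(\pi)=V(\pi,(\theta^*_Z,\xi)).$$
By (3), both $W(\sigma)$ and $W(\sigma')$ are within $g/4$ of the true values. So $W(\sigma')\ge W(\sigma)+g/2$. Moreover, $\sigma$ uses no row of $Z$, so its sampled value is exactly $W(\sigma)$.

**Step 2: a comparison policy.** Let $\eta=g/(8|\Pi|)$, and choose $\pi^\circ$ to maximize
$$W(\pi)+3\eta\,\big|\{\pi':j_{\pi'}<j_\pi\}\big|.$$
Write $j^\circ=j_{\pi^\circ}$. Maximality gives two inequalities:
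$$W(\pi^\circ)\ge W(\sigma')-3\eta(|\Pi|-1)>W(\sigma)+\eta,\tag{6}$$
$$W(\pi)\le W(\pi^\circ)-3\eta\qquad\text{whenever }j_\pi>j^\circ.\tag{7}$$

Set $\delta=\min\{1,\eta\sqrt{j^\circ}/A\}$, and suppose the sampled rows in $Z$ lie in $B_Z^\delta$. By Lem. 3, every policy with $j_\pi\ge j^\circ$ has sampled value within $\eta$ of $W(\pi)$. By (6) and (7), $\pi^\circ$ then strictly beats $\sigma$ and every policy played more often than $\pi^\circ$. Thus
$$\theta^t_Z\in B_Z^\delta\quad\Longrightarrow\quad\sigma^t\ne\sigma\ \text{ and }\ j_{\sigma^t}\le j^\circ.\tag{8}$$

**Step 3: charging.** Define the decreasing function $\psi(j)=(A/(\eta\sqrt j))^D$. Under the conditioning of Step 1, we claim that
$$P(\sigma^t=\sigma,\ \theta^t\in B)\le2\Lambda_t\,E\,\psi(j_{\sigma^t}).\tag{9}$$

If $\delta=1$, the left side is zero by (8). If $\delta<1$, Lem. 2 shows that $\theta_Z^t\in B_Z^\delta$ with probability at least $\delta^D/(2\Lambda_t)$. On that event, (8) gives $\psi(j_{\sigma^t})\ge\psi(j^\circ)=\delta^{-D}$. The right side of (9) is then at least $1$, which proves the claim.

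Each play of a policy increases its counter, so every run satisfies
$$\sum_{t\le T}\psi(j_{\sigma^t})\le|\Pi|\sum_{j\le T}\psi(j)\le|\Pi|(1+L)(A/\eta)^D.$$
In late episodes, $\Lambda_t\le\min\{\Lambda^*,T\}$. Take expectations in (9), sum over $t$, and apply Lem. 1. The expected number of late plays of $\sigma$ with $\theta^t\in B$ is at most $CL^C\Delta_\sigma^{-D}$.

Every other play of $\sigma$ is among its first $j_0$ plays, or occurs when $G_t$ fails, or occurs when $G_t$ holds and $\theta^t\notin B$. By (5) and Lem. 2, these contribute at most $j_0+CL^C+4N$ in expectation. ∎

### Proof of Corollary 1

The preceding proof uses only that an episode is a finite decision tree whose chance nodes are labeled by rows, with no label repeated along a path. A semi-bandit is such a tree: one decision, followed by one binary row per selected item.

Take each $K_\rho$ to be the whole simplex. Here $u=1$, and the switching dimension is at most $d$. A decision with gap $\Delta$ therefore costs at most
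$$CL^C\Delta\min\{T,\Delta^{-d}\}\le CL^CT^{1-1/d}.\qquad∎$$

### Proof of Theorem 2

**Lemma 4.** *If $F$ is affine in each row and not identically zero, then $E_\phi\min\{T,1/|F|\}\le C_FL^N$.*

*Proof.* Let $f\not\equiv0$ be affine on one simplex, and let $M=\max|f|$. If $f$ varies by less than $M/2$, then $|f|\ge M/2$ everywhere. Otherwise $\{|f|\le y\}$ lies in a slab of width at most $Cy/M$. In both cases $P(|f|\le y)\le Cy/M$. With $\beta=1-1/L$, integration gives $E|f|^{-\beta}\le CL\,M^{-\beta}$.

There is an array $v$ of vertices with $F(v)\ne0$. Integrate the rows one at a time, bounding each maximum below by the absolute value at $v_\rho$. This gives $E|F|^{-\beta}\le(CL)^N|F(v)|^{-\beta}$. Finally, $\min\{T,z\}\le ez^\beta$. ∎

*Proof of part (a).* Fix $\sigma$, and write $\Delta=\Delta_\sigma$ and $D=\max\{d,2\}$. Gaps below $1/T$ cost at most $1$. For $\Delta\ge1/T$,
$$\Delta\min\{T,\Delta^{-D}\}\le T^{1-2/D}/\Delta.$$
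Considering the cases $\Delta\le T^{-1/3}$ and $\Delta>T^{-1/3}$ separately, we also have
$$\Delta\min\Big\{T,\frac1{u\Delta^2}\Big\}\le T^{1/3}\Big(\frac1\Delta+\min\{T,1/u\}\Big).$$

A positive gap is the value at $\theta^*$ of one of finitely many nonzero functions $V(\pi,\cdot)-V(\sigma,\cdot)$. Likewise, $u$ is the value of one of finitely many nonzero functions $u_\rho(\pi)$. All these functions are affine in each row. By Lem. 4, both $E[1/\Delta;\,\Delta\ge1/T]$ and $E\min\{T,1/u\}$ are at most $C_rL^N$, where $C_r$ may depend on $r$. Apply Thm. 3 and sum over $\sigma$. ∎

For the lower bounds, single out one value $\top$ of each covariate, and let $\mathbf 1_\top$ be its point mass. Put $w=1/(4\max_kq_k)$. Let $\mathcal N$ be the set of arrays whose entries are all at least $2w$. The array $\theta^0$ of uniform rows lies in the interior of $\mathcal N$.

The waiting-time argument in the next lemma follows Wang & Chen (2018) and Zhang & Combes (2021).

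**Lemma 5.** *Let $\sigma'$ be a switch of $\sigma$ at $h$. Let $Z\subseteq\mathrm{Rows}(\sigma')\setminus\mathrm{Rows}(\sigma)$ have $d'=\sum_{\rho\in Z}d_\rho\ge1$. Suppose the bounds are valid and, whenever $\theta^*\in\mathcal N$:*

1. *$K_\rho=\{p:p\ge\theta^*_\rho-w\mathbf 1_\top\}$ for $\rho\in Z$;*
2. *$K_\rho=\{\theta^*_\rho\}$ for every other row that $\sigma'$ uses after $h$.*

*Then there is an outcome function for which $R(T)=\Omega(T^{1-2/d'})$.*

*Proof.* On trajectories that pass through $h$ and are permitted by $\sigma'$, set
$$r=\tfrac14+\sum_{k:\,S_k\text{ follows }h}3^{-k}I_{\{s_k=\top\}}.$$
Let $f(\theta)$ be the mean of this outcome when $\sigma'$ is run from $h$. On trajectories permitted by $\sigma$, set $r=f(\theta^0)$. On all other trajectories, set $r=0$.

Fix $\theta^*\in\mathcal N$. The samples have positive entries almost surely, since each $K_\rho$ is convex and contains a positive vector. Departing from both $\sigma$ and $\sigma'$ earns zero, whereas following either earns at least $1/4$. So the learner plays only these two policies, and it plays $\sigma'$ only if $f(\theta^t)\ge f(\theta^0)$.

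For $\theta\in K$ and $\rho\in Z$, the row $\theta_\rho$ is obtained from $\theta_\rho^*$ by moving a mass $y_\rho\ge0$ from $\top$ to other values. Make these changes one row at a time. Each row of $Z$ is reached from $h$ with probability at least $w^m$. When $S_k$ takes the value $\top$ instead of another value, the outcome is larger by at least
$$3^{-k}-\sum_{j>k}3^{-j}\ge3^{-m}/2,$$
whatever happens later. With $c_1=w^m3^{-m}/2$, it follows that
$$f(\theta)\le f(\theta^*)-c_1\sum_{\rho\in Z}y_\rho.\tag{10}$$

Until $\sigma'$ is first played, the rows of $Z$ receive no data. Each is then sampled uniformly from $K_\rho$, a simplex with a vertex at $\theta^*_\rho$. Thus the $y_\rho$ are independent, and $P(y_\rho\le z)\le(z/w)^{d_\rho}$.

Let $\varepsilon=\frac12c_1w(2T)^{-1/d'}$, and suppose that
$$\varepsilon\le f(\theta^*)-f(\theta^0)\le2\varepsilon.\tag{11}$$
By (10), as long as $\sigma'$ has not been played, each episode selects it with probability at most $(2\varepsilon/(c_1w))^{d'}=1/(2T)$. So with probability at least $1/2$ the learner plays $\sigma$ in all $T$ episodes. Each such episode costs at least $w^m\varepsilon$.

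The computation behind (10) also shows that the polynomial $f$ has nonzero gradient at $\theta^0$. Hence, for small $\varepsilon$, the arrays in $\mathcal N$ that satisfy (11) have prior probability $\Omega(\varepsilon)$. Therefore $R(T)=\Omega(T\varepsilon^2)=\Omega(T^{1-2/d'})$. ∎

*Proof of part (b).* Take $\sigma,\sigma'$ attaining $d$, and let $Z=\mathrm{Rows}(\sigma')\setminus\mathrm{Rows}(\sigma)$. For $\theta^*\in\mathcal N$ and $\rho\in Z$, use the lower bounds $a=\theta^*_\rho-w\mathbf 1_\top$ and the upper bounds $a+w$. In all other cases, report the entries exactly. These bounds are valid, and Lem. 5 applies with $d'=d$. ∎

### Proof of Theorem 4

Draw $\theta^*$ from the uniform prior. Let a shared exogenous variable hold an independent draw $U_\rho\sim\theta^*_\rho$ for every row, together with an independent uniform $U'\in[0,1]$. Set $S_k\leftarrow U_\rho$, where $\rho$ is the row selected by the preceding variables. This SCM has tables $\theta^*$.

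The physician gives $X_1=\dots=X_{n-1}=1$. At the last stage, let $\rho$ be the row to which $X_n=1$ would lead. The physician gives $X_n=0$ exactly when $U_\rho=\top$ and $U'\le w/\theta^*_\rho(\top)$. For $\theta^*\in\mathcal N$ and each observed history $h$ before $X_n$,
$$P(X_n=0\mid h)=w,\qquad P(X_n=1,s_n\mid h)=\theta^*_\rho(s_n)-wI_{\{s_n=\top\}}.\tag{12}$$

In the complete diagram, Lem. 5 and Thm. 5 of ZB bound the entries of table $k$ by $[A_k/B_{k-1},\,B_k/B_{k-1}]$. Here $B_0=1$ and, with superscripts denoting prefixes,
$$A_k=P(\boldsymbol x^{(k)},\boldsymbol s^{(k)}),\qquad B_k=A_k-P(\boldsymbol x^{(k)},\boldsymbol s^{(k-1)})+B_{k-1}.$$

Take $\boldsymbol x=(1,\dots,1)$. Induction gives $A_k=B_k=P_{\boldsymbol x}(\boldsymbol s^{(k)})$ for $k<n$, so these rows are identified. For $k=n$, (12) gives lower bounds $\theta_\rho^*-w\mathbf 1_\top$, and upper bounds that are larger by $w$. On the simplex, the lower bounds imply the upper bounds.

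Apply Lem. 5 at the empty history, with $\sigma\equiv0$ and $\sigma'\equiv1$. Let $Z$ consist of the $q^{n-1}$ last-stage rows of $\sigma'$. Then $d'=(q-1)q^{n-1}$. ∎

## Appendix C. Proofs of Results in Section 4

### Proof of Theorem 5

We compare Alg. 1 with an *ideal* run, in which the learner receives the intervals $[\theta_i^*-\lambda_kE_i,\ \theta_i^*+\lambda_kE_i']$. Tables with margin zero are revealed exactly in both runs.

**Comparing the runs.** For an entry with positive margin, the ideal endpoints have density
$$\lambda_k^{-2}e^{-(b_i'-a_i')/\lambda_k}\,I_{\{a_i'\le\theta^*_i\le b_i'\}}\tag{13}$$
given the environment. The actual endpoints have density
$$e^{(b_i-a_i)/\lambda_k}\,\lambda_k^{-2}e^{-(b_i'-a_i')/\lambda_k}\,I_{\{a_i'\le a_i,\ b_i\le b_i'\}}.$$

Since the bounds are valid, the actual joint density is at most $e^\Gamma$ times the ideal one. Given $\theta^*$ and the widened intervals, the two runs have the same law. Gaps are nonnegative, so the left side of (2) is at most the Bayesian regret of the ideal run.

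**Regret of the ideal run.** The density (13) depends on $\theta^*$ only through the indicator. In the ideal run, truncation is therefore exactly Bayes' rule. Given the intervals and the past, $\theta^t$ and $\theta^*$ have the same law.

As in Osband et al. (2013), this implies $E\max_\pi V(\pi,\theta^*)=EV(\sigma^t,\theta^t)$. Let $\rho(k,t)$ be the row of table $k$ used in episode $t$. By (3), the ideal regret is at most
$$\sum_kE\sum_{t\le T}\big\|\theta^t_{\rho(k,t)}-\theta^*_{\rho(k,t)}\big\|_1.\tag{14}$$
We bound the $k$th term in two ways.

First, both rows lie within the widened intervals. Their distance is at most $q_k\lambda_k(\max_iE_i+\max_iE_i')$, where each maximum is over $D_k$ entries and has mean at most $\log(eD_k)$. This gives the linear bound in (2).

Second, the empirical law of $n$ draws on $q_k$ values satisfies
$$P(\|\hat p-p\|_1\ge\epsilon)\le2^{q_k}e^{-n\epsilon^2/2}$$
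(Weissman et al., 2003). Let $N_k=D_k/q_k$, and put
$$\epsilon_n=\sqrt{2\big(q_k+\log(N_kT^2)\big)/\max\{n,1\}}.$$
Take a union bound over rows and sample sizes. In any episode, with probability at least $1-1/T$, every previously used row of table $k$ in $\theta^*$ is within $\epsilon_{n_\rho}$ of its empirical law. The same holds for $\theta^t$, which has the same joint law with the past.

Failures contribute at most $4$ to the $k$th term of (14). Otherwise the distance is at most $2\epsilon_{n_\rho}$, which is also true when $n_\rho=0$. By the Cauchy–Schwarz inequality,
$$\sum_{t\le T}\max\{n_{\rho(k,t)},1\}^{-1/2}\le3\sqrt{N_kT}.$$
The $k$th term is thus at most
$$4+6\sqrt{2N_kT\big(q_k+\log(N_kT^2)\big)}\le C\sqrt{D_kT\log(D_kT)}.\qquad∎$$

### Proof of Corollary 2

With $\lambda_k=Nw_k$, each of the $N$ rows contributes at most $1/N$ to $\Gamma$. Hence $\Gamma\le1$ almost surely, and the claim follows from Thm. 5. ∎
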